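# What Is the Right Measure of Epistemic Uncertainty for a Credal Set?

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal set expresses what a learner does not know about the distribution of a label, and many tasks require this to be summarized by one number. Sale, Caprio and Hüllermeier tested the volume of a credal set against a list of axioms and found it adequate for two classes only. We determine what the axioms themselves allow. Imposed on all finite label spaces, they have no nonzero solution. If subadditivity is required only under epistemic irrelevance, and rotations are restricted to permutations of the labels, they have exactly one solution up to the choice of unit: the logarithm of the sum of the upper probabilities of the labels. We assume no functional form, no linearity and no data-processing inequality. The solution is a function of a mixed volume of the credal set, which reduces to the ordinary volume in the binary case.

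## 1 Introduction

A predictor that is used to abstain, to query labels or to support safety-critical decisions has to report how uncertain it is. It is common to separate *aleatoric* uncertainty (AU), which comes from randomness in the data, from *epistemic* uncertainty (EU), which comes from the learner's ignorance [Hüllermeier and Waegeman, 2021]. A credal set, that is, a convex set of probability distributions, represents both [Walley, 1991]. Each member describes a possible state of randomness, and the extent of the set describes the ignorance.

How this extent should be measured is much less clear. Sale et al. [2023] collected the properties one would expect of a measure of EU and examined the most obvious candidate, the volume. They showed that it behaves well for two classes and badly for more, and they asked how far a geometric approach to uncertainty quantification can be taken. Other candidates have been proposed since. Testing them one at a time cannot tell us whether a satisfactory measure exists, or how many there are.

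**Contributions.** We answer both questions. After two of the axioms of Sale et al. [2023] are weakened, and with none added, the measures of EU are exactly the nonnegative multiples of

$$
W(\mathcal P):=\log\sum_{y\in\mathcal Y}\ \max_{p\in\mathcal P}\,p(y). \tag{1}
$$

Both weakenings are necessary: undoing either one leaves only the zero functional. It also follows that no nonzero measure satisfying the axioms can be a component of the upper entropy, as the usual decomposition of total uncertainty would require. Finally, we express $W$ as a mixed volume, which explains the special status of binary classification.

**Structure of the paper.** Section 2 fixes the setting. Section 3 states the axioms and reviews earlier work. Section 4 contains the results, and Section 5 concludes. All proofs are in Appendix A. The probabilistic results that we quote are stated in Appendix B.

## 2 Credal Sets in ML and AI

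We consider classification with a finite label space $\mathcal Y$ of cardinality $d$. We write $\Delta_d$ for the simplex of all distributions on $d$ labels, $u_d$ for the uniform distribution and $\delta_y$ for a point mass. Logarithms are to base 2.

**Definition 1 (Credal set).** A credal set on $\mathcal Y$ is a nonempty closed convex set $\mathcal P$ of distributions on $\mathcal Y$. The *upper probability* of a label is $\overline P(y):=\max_{p\in\mathcal P}p(y)$.

A credal predictor returns such a set for each query instance, for example the convex hull of the predictions of an ensemble. A singleton expresses the absence of EU, and the whole simplex expresses complete ignorance. For a map $f$ between label spaces, $f_*\mathcal P$ is the set of laws of $f(Y)$ as the law of $Y$ ranges over $\mathcal P$.

We use two standard ways of combining credal sets that concern unrelated variables [Couso et al., 2000].

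**Definition 2 (Products).** Let $\mathcal P$ and $\mathcal Q$ be credal sets on $\mathcal Y$ and $\mathcal Z$. Their *strong product* and their *irrelevant product* are

$$
\begin{aligned}
\mathcal P\otimes\mathcal Q&:=\operatorname{conv}\{p\otimes q:\ p\in\mathcal P,\ q\in\mathcal Q\},\\
\mathcal P\triangleright\mathcal Q&:=\{(y,z)\mapsto p(y)q_y(z):\ p\in\mathcal P,\ q_y\in\mathcal Q\text{ for all }y\}.
\end{aligned}
$$

Both are credal sets with marginals $\mathcal P$ and $\mathcal Q$, and the first is contained in the second. The first expresses strong independence. The second expresses epistemic irrelevance: whichever $y$ is observed, the credal set for $z$ remains $\mathcal Q$. Iterated products are read from left to right. Thus $\mathcal Q\triangleright\dots\triangleright\mathcal Q$ consists of the joint laws whose successive conditional laws all lie in $\mathcal Q$.

## 3 Axioms for Credal Uncertainty

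A *measure* $U$ assigns a real number to every credal set on every finite label space. Building on Abellán and Klir [2005], Jiroušek and Shenoy [2018] and Hüllermeier et al. [2022], Sale et al. [2023] list the following requirements for a measure of EU. We keep their numbering.

- **A1** *Non-negativity and boundedness:* $U\ge0$, and $U$ is bounded on each label space.
- **A2** *Continuity:* on each label space, $U$ is continuous in the Hausdorff metric.
- **A3** *Monotonicity:* $\mathcal Q\subseteq\mathcal P$ implies $U(\mathcal Q)\le U(\mathcal P)$.
- **A4′** *Probability consistency:* $U$ vanishes on singletons.
- **A5** *Subadditivity:* a joint credal set $\mathcal P$ with marginals $\mathcal P'$ and $\mathcal P''$ satisfies $U(\mathcal P)\le U(\mathcal P')+U(\mathcal P'')$.
- **A6** *Additivity:* $U(\mathcal P\otimes\mathcal Q)=U(\mathcal P)+U(\mathcal Q)$.
- **A7** *Invariance:* $U$ is unchanged by rotations and translations that keep the set inside the simplex.

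They state A4′ as a limit, which is equivalent under A2. In A6 we take independence to mean strong independence. Our two weakenings are the following.

- **A5′** *Subadditivity under irrelevance:* $U(\mathcal P\triangleright\mathcal Q)\le U(\mathcal P)+U(\mathcal Q)$.
- **A7′** *Restricted invariance:* $U$ is unchanged by bijective relabelings, and by translations that keep the set inside the simplex.

A5′ is a special case of A5. A7′ follows from A4′, A6 and A7. Indeed, even permutations are rotations, and any permutation of $\mathcal Y$ acts as an even permutation on the labels of $\mathcal P\otimes\{u_2\}$.

Uniqueness theorems are known for narrower models. Aczél et al. [1974] characterized the Shannon and Hartley entropies of a single distribution. The generalized Hartley measure was characterized for possibility measures by Klir and Mariano [1987] and for belief functions by Ramer [1987]. Hüllermeier et al. [2022] gave an axiomatic justification of the interval length for binary credal sets.

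For general credal sets, extensions of the Hartley measure and their difficulties with the product axioms are studied by Abellán and Moral [2000], Abellán and Klir [2005], Bronevich and Klir [2010] and Bronevich and Rozenberg [2021]. Recent proposals include the maximum mean imprecision [Chau et al., 2025] and the diameter in an integral probability metric [González-García et al., 2026]. These two papers verify properties of their measures, and the second sets the product axioms aside. To our knowledge, no measure of EU on general credal sets has been derived from axioms of the above kind.

The expression (1) itself is well known in information theory. It is the minimax regret of Shtarkov [1987], the exact channel simulation cost of Cubitt et al. [2011] and the maximal leakage of Issa et al. [2020]. What is new is that the axioms force it. Characterizations of related information measures, such as those of Mu et al. [2021] and Rubboli et al. [2026], start from monotonicity under data processing. No such assumption is available here. In particular, the axioms do not say that merging labels reduces uncertainty.

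## 4 Uniqueness and Geometry of Epistemic Uncertainty

### 4.1 $W(\mathcal P)$: the only measure of EU, for every $d$

**Theorem 1.** *A measure $U$ satisfies A2, A3, A4′, A5′, A6 and A7′ if and only if there is a constant $c\ge0$ such that, for every credal set on every finite label space,*

$$
U(\mathcal P)=c\,\log\sum_{y\in\mathcal Y}\overline P(y).
$$

*In that case A1 holds as well. The "only if" part needs A2 only for $d=2$.*

If complete ignorance about two labels counts as one bit, then $U=W$. Several properties that were not assumed follow at once. The measure depends only on the $d$ upper probabilities of single labels. It cannot increase when labels are merged or passed through a noisy channel. For an ensemble of $m$ predictors, it is computed in $O(md)$ operations.

The main idea of the proof is to compare two positions of one set. We first consider credal sets that fix the probabilities of some disjoint, equally likely groups of labels and are vacuous within each group. On these sets, a theorem of Mu et al. [2024] shows that $U$ is a mixture of logarithmic power means of the group sizes. We then place a small reflected simplex on the boundary of the probability simplex, where a coding argument bounds $U$ from below, and at the centre of a face, where random hashing bounds $U$ from above. Translation invariance makes these bounds compatible only if the mixture is concentrated on the arithmetic mean. This determines $U$ on all scaled simplices, and two further comparisons extend the formula to every credal set.

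The theorem also shows which demands cannot be met. Let $S$ be the Shannon entropy, and let $S^*(\mathcal P)$ and $S_*(\mathcal P)$ be its maximum and minimum over $\mathcal P$.

**Corollary 1.** *Let $U$ satisfy the axioms of Theorem 1. Each of the following conditions implies $U\equiv0$:*

1. *$U$ satisfies A5;*
2. *$U$ is rotation invariant for $d=3$;*
3. *$U\le S^*$ on all credal sets.*

*In particular, only the zero measure satisfies A1–A3, A4′ and A5–A7.*

This does not conflict with the positive result of Sale et al. [2023], which involves label spaces with at most two elements. The third item concerns the problem of splitting total uncertainty as $S^*=\mathrm{AU}+\mathrm{EU}$ with nonnegative terms [see Hüllermeier et al., 2022]. In any such splitting, a nonzero epistemic term violates one of the axioms of Theorem 1.

**Proposition 1.** *Theorem 1 becomes false if any one of A2, A3, A4′, A6 or translation invariance is omitted.*

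For example, the entropy difference $S^*-S_*$ lacks only translation invariance, and the total variation diameter lacks only additivity.

### 4.2 Volume and robustness in higher dimensions

Let $\operatorname{Vol}$ denote $(d-1)$-dimensional volume, and let $V$ be the associated mixed volume, which has $d-1$ arguments and satisfies $V(\mathcal P,\dots,\mathcal P)=\operatorname{Vol}(\mathcal P)$.

**Proposition 2.** *For every credal set $\mathcal P$ on $d\ge2$ labels,*

$$
W(\mathcal P)=\log\left(1+\frac{V(\mathcal P,-\Delta_d,\dots,-\Delta_d)}{\operatorname{Vol}(\Delta_d)}\right).
$$

*Moreover, if $0\le\epsilon\le1$ and a credal set $\mathcal Q\subseteq\mathcal P$ contains a translate of $(1-\epsilon)\mathcal P$, then*

$$
(1-\epsilon)W(\mathcal P)\le W(\mathcal Q)\le W(\mathcal P).
$$

For $d=2$ the mixed volume has a single argument, so $W(\mathcal P)=\log(1+\operatorname{Vol}(\mathcal P)/\sqrt2)$. The volume therefore ranks binary credal sets correctly. For $d>2$ the volume puts $\mathcal P$ in every argument of $V$, whereas the axioms require it in exactly one. The two defects of the volume identified by Sale et al. [2023] both come from this difference.

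**Example 1.** Let triangles in $\Delta_3$ collapse onto the segment between $p$ and $q\ne p$. Their volume tends to zero although EU remains. In contrast, $W$ tends to $\log(1+\tfrac12\|p-q\|_1)>0$.

**Example 2.** Shrink a credal set by the factor $1-\epsilon$ about one of its points. Its volume is multiplied by $(1-\epsilon)^{d-1}$, which is close to zero for large $d$. By Proposition 2, $W$ loses at most a fraction $\epsilon$ of its value, whatever the number of labels.

## 5 Conclusion

A geometric approach to epistemic uncertainty is viable for any number of classes, and under the axioms above it leads to a single measure. That measure is determined by a mixed volume with the reflected simplex. Accepting it means giving up unrestricted subadditivity, rotation invariance and the reading of EU as a part of the upper entropy.

Translation invariance, which says that EU depends on the shape of a credal set and not on its position, remains a modelling decision. Theorem 1 shows how much that decision determines. We do not know whether A5′ can be omitted altogether, and we have not treated infinite label spaces.

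## Appendix A: Proofs

In Sections A.1–A.3, $U$ satisfies A3, A4′, A5′, A6, A7′ and, for two labels, A2. We put $c:=U(\Delta_2)$ and $[M]:=\{1,\dots,M\}$.

### A.1 Comparison lemmas

**Lemma 1.**

- *(a) $U(f_*\mathcal P)=U(\mathcal P)$ for every injective $f$.*
- *(b) $U(\Delta_M)=c\log M$, and $0\le U(\mathcal P)\le c\log d$ on $d$ labels.*
- *(c) $U(\{q\}\triangleright\mathcal P)=U(\mathcal P)$ for every distribution $q$.*

*Proof.* (a) Let $f:\mathcal Y\to\mathcal Z$ and fix labels $y,z$. The sets $\mathcal P\otimes\{\delta_z\}$ on $\mathcal Y\times\mathcal Z$ and $f_*\mathcal P\otimes\{\delta_y\}$ on $\mathcal Z\times\mathcal Y$ differ by a bijection of labels. Apply A7′, A6 and A4′.

(b) The function $g(M)=U(\Delta_M)$ is nondecreasing by (a) and A3, and $g(MN)=g(M)+g(N)$ by A6. If $2^k\le M^n<2^{k+1}$, then $ck\le ng(M)\le c(k+1)$. Letting $n\to\infty$ gives $g(M)=c\log M$. The bounds follow from A3 and A4′.

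(c) The set contains $\{q\}\otimes\mathcal P$, which gives one inequality. A5′ gives the other. ∎

If $c=0$, then $U\equiv0$. We assume $c>0$ from now on.

For $0<t\le1$, a *placement* of $t\mathcal P$ is a credal set $t\mathcal P+v$, where $v$ is a vector indexed by a possibly larger label space. By Lemma 1(a) and A7′, all placements have the same value, which we denote by $U(t\mathcal P)$. Taking $v=(1-t)p_0$ with $p_0\in\mathcal P$ shows that this value is nondecreasing in $t$.

Given a probability vector $(\omega_i)$ and positive integers $(M_i)$, the *block set* with *masses* $\omega_i$ and *sizes* $M_i$ consists of all laws on $\{(i,j):j\in[M_i]\}$ under which $i$ has law $\omega$. For example, with $*$ a new label, $t\Delta_M+(1-t)\delta_*$ is a block set. By translation, mass can be redistributed among blocks of size one without changing $U$. Applying Lemma 1(c) with $q=u_N$, we obtain

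$$
U(\mathcal B)=U(t\Delta_M)\quad
\begin{array}{l}\text{if }\mathcal B\text{ has }N\text{ blocks of size }M\text{ and mass }t/N,\\ \text{and all its other blocks have size one.}\end{array}\tag{2}
$$

**Lemma 2.** *Let $\mathcal B$ be a block set with masses $\omega_i$ and sizes $M_i$, and let $\mathcal Q$ be a credal set on $\mathcal Z$. Let $\mathcal P$ be a credal set on the triples $(i,z,j)$ with $z\in\mathcal Z$ and $j\in[M_i]$. Suppose that under every $p\in\mathcal P$ the law of $i$ is $\omega$, and the conditional law of $z$ given $i$ lies in $\mathcal Q$. Then $U(\mathcal P)\le U(\mathcal B)+U(\mathcal Q)$.*

*Proof.* Let $G$ be a common multiple of the $M_i$. For each $i$, fix an identification of $[G]$ with $[M_i]\times[G/M_i]$. Using the identification that belongs to $i$, relabel $\Delta_G\otimes\mathcal P$ by the bijection

$$
\big((v_1,v_2),(i,z,j)\big)\longmapsto\big((i,v_1),\,z,\,(j,v_2)\big).
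$$

Under $\delta_v\otimes p$, the pair $(i,v_1)$ is a function of $i$. Hence its law lies in $\mathcal B$, and the conditional law of $z$ given this pair lies in $\mathcal Q$. By convexity, the relabeled set is contained in $\mathcal B\triangleright\mathcal Q\triangleright\Delta_G$. Now A6, A3 and A5′ give

$$
c\log G+U(\mathcal P)\le U(\mathcal B)+U(\mathcal Q)+c\log G.\qquad∎
$$

**Lemma 3.** *If every fibre of $f$ has at most $M$ elements, then for $0<t\le1$,*

$$
U(t\mathcal P)\le U(t\Delta_M)+U(f_*\mathcal P).
$$

*In particular, $U(\mathcal P)\le c\log M+U(f_*\mathcal P)$.*

*Proof.* Identify $y$ with $(1,f(y),j)$, where $j$ is the position of $y$ in its fibre. Place $t\mathcal P$ by spreading the remaining mass $1-t$ over new labels $(2,z,1)$ according to a fixed member of $f_*\mathcal P$. Apply Lemma 2 with masses $(t,1-t)$, sizes $(M,1)$ and $\mathcal Q=f_*\mathcal P$. ∎

The next lemma supplies lower bounds. It combines a one-time pad with an idea from feedback coding, namely describing a channel input after the output is known [Ahlswede, 1973].

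**Lemma 4.** *Let $p_1,\dots,p_N\in\mathcal P$. Let $\mathcal B$ be a block set with one block for each pair $(i,y)$ with $p_i(y)>0$, of mass $p_i(y)/N$ and size $M(i,y)$. Suppose that an integer $G$ satisfies $\sum_{i:\,p_i(y)>0}M(i,y)\le G$ for all $y$. Then*

$$
U(\mathcal B)\le U(\mathcal P)+c\log(G/N).
$$

*Proof.* On the labels $(v,i,y,j)$ of $\Delta_N\otimes\mathcal B$, define $f(v,i,y,j)=(k,y)$ with $k=i-v\bmod N$. Every fibre has at most $G$ elements. Under $\delta_v\otimes p$ with $p\in\mathcal B$, the variable $k$ is uniform, and the conditional law of $y$ given $k$ is $p_{k+v}$, with the index read modulo $N$. Hence $f_*(\Delta_N\otimes\mathcal B)\subseteq\{u_N\}\triangleright\mathcal P$. By A6 and Lemmas 1 and 3,

$$
c\log N+U(\mathcal B)\le c\log G+U(\mathcal P).\qquad∎
$$

### A.2 Balanced block sets

A block set is *balanced* if all its masses are equal. Its *log-size* is the random variable $X=\log M_I$, where $I$ is a uniformly chosen block. For a random variable $X$ with finitely many values, put

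$$
K_s(X):=\frac1s\log\mathbb E\,2^{sX}.
$$

At $s=-\infty,0,\infty$ this is defined by continuity, and it equals the minimum, the mean and the maximum of $X$, respectively. It is nondecreasing in $s$. We write $\le_{\rm st}$ for first-order stochastic dominance, and $\xi_t$ for a Bernoulli variable with mean $t$.

**Lemma 5.** *There is a Borel measure $\mu$ on $(-\infty,1]$, of total mass $c$, such that*

$$
U(\mathcal B)=\int K_s(X)\,d\mu(s)
$$

*for every balanced block set $\mathcal B$ with log-size $X$. In particular, for rational $t\in(0,1]$,*

$$
U(t\Delta_M)=\int K_s(\xi_t\log M)\,d\mu(s).\tag{3}
$$

*Proof.* **Step 1: a monotone additive functional.** Listing each block $r$ times turns $\mathcal B$ into $\{u_r\}\triangleright\mathcal B$ and leaves $U$ unchanged. Any two balanced block sets can therefore be given the same number of blocks. If their log-sizes satisfy $X\le_{\rm st}X'$, then sorting the blocks by size embeds the first set in the second. Hence $U(\mathcal B)=\Phi(X)$, where $\Phi$ depends only on the law of $X$ and is monotone for $\le_{\rm st}$.

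Given balanced $\mathcal B$ and $\mathcal B'$, let $\mathcal B''$ be the balanced block set with sizes $M_iM'_{i'}$. After relabeling, it contains $\mathcal B\otimes\mathcal B'$. It also satisfies the hypothesis of Lemma 2 with $z=(i',j')$ and $\mathcal Q=\mathcal B'$. Therefore $\Phi(X+X')=\Phi(X)+\Phi(X')$ for independent $X$ and $X'$.

**Step 2: irrational probabilities.** Call a bounded variable with values in $\{0,1,2,\dots\}$ *rational* if all its probabilities are rational. Every rational variable is a log-size. For an arbitrary $X$ with values in $\{0,\dots,R\}$, define

$$
\Phi_-(X)=\sup_{X'\le_{\rm st}X}\Phi(X'),\qquad \Phi_+(X)=\inf_{X'\ge_{\rm st}X}\Phi(X'),
$$

where $X'$ ranges over rational variables. Both functionals are monotone, and $\Phi_-\le\Phi_+$. For independent sums, $\Phi_-$ is superadditive and $\Phi_+$ is subadditive. We show that they coincide.

Rounding tail probabilities gives rational variables $X^-\le_{\rm st}X\le_{\rm st}X^+$ with the same support as $X$ and with laws arbitrarily close to that of $X$. Fix $n$, and let $\Sigma$ and $\Sigma^\pm$ be sums of $n$ independent copies of $X$ and $X^\pm$. The three sums have the same support, and its consecutive points are at most $R$ apart. At every support point $x$ except the smallest,

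$$
\Pr(\Sigma\ge x)<\Pr(\Sigma\ge x-R).
$$

For close enough approximations, these finitely many strict inequalities give $\Pr(\Sigma^+\ge x)\le\Pr(\Sigma^-\ge x-R)$. At the smallest support point both sides equal one. Thus $\Sigma^+\le_{\rm st}\Sigma^-+R$, and so $\Phi(X^+)-\Phi(X^-)\le cR/n$. Since $n$ is arbitrary, $\Phi_-=\Phi_+$.

**Step 3: representation.** Theorem 2 in Appendix B applies to $\Phi_-/c$. It gives a measure $\mu$ of mass $c$ on $[-\infty,\infty]$ that represents $\Phi$ on rational variables. Now let $X$ be any log-size, and let $\Sigma$ be a sum of $n$ independent copies of $X$. The variable $\lfloor\Sigma\rfloor$ is rational. Both $n\Phi(X)$ and $n\int K_s(X)\,d\mu$ lie between $\Phi(\lfloor\Sigma\rfloor)$ and $\Phi(\lfloor\Sigma\rfloor)+c$. Letting $n\to\infty$ proves the representation for $X$. Formula (3) follows from (2).

**Step 4: the support of $\mu$.** For rational $t<1$ we have $K_{-\infty}(\xi_t)=0$ and $K_s(\xi_t)\le1$. Hence $U(t\Delta_2)\le c-\mu(\{-\infty\})$. Letting $t\to1$ and using A2 gives $\mu(\{-\infty\})=0$.

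Next, apply Lemma 4 to the credal set on a single label, with $N$ blocks of sizes $N+1,1,\dots,1$ and $G=2N$. This gives $\int K_s(X)\,d\mu\le c$. Here $K_s(X)\ge0$ for all $s$, and $K_s(X)\ge(1-1/s)\log N$ for $s\in(1,\infty]$. Letting $N\to\infty$ gives $\mu((1,\infty])=0$. ∎

### A.3 One set in two positions

Define

$$
\psi(s):=\begin{cases}\tfrac12,&s\le0,\\[2pt] \tfrac12+\tfrac18\max\{5-1/s,\,0\},&0<s\le1.\end{cases}
$$

Then $\psi(1)=1$, and $\psi(s)<1$ for $s<1$.

**Lemma 6.** *Let $N$ be a power of two, and let $\mathcal P$ be a credal polytope on $N$ labels. Put*

$$
C:=\log\max_{p\in\mathcal P,\,y}Np(y),\qquad D:=\log\max_{p\in\mathcal P}N\sum_yp(y)^2 .
$$

*If $4D<C\le\frac12\log N$, then $U(\mathcal P)\le C\int\psi\,d\mu$.*

*Proof.* **Estimates for random maps.** Let $p$ be a distribution on $L$ labels, and let $h$ be a uniformly random map into a set of $H\le L$ labels. For fixed $z$,

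$$
H\,h_*p(z)=\sum_yHp(y)\,\mathbf 1\{h(y)=z\}
$$

is a sum of independent nonnegative terms and has mean one. Let $b\ge H\max_yp(y)$. Each term is at most $b$, and the second moments add up to $v=H\sum_yp(y)^2\le b$. By Theorem 3, for $x>0$,

$$
\Pr[H\,h_*p(z)\le1-x]\le e^{-x^2/(2v)},\qquad
\Pr[H\,h_*p(z)\ge1+x]\le e^{-x^2/(2b(1+x/3))}.\tag{4}
$$

If $b\ge1$ and $n\ge3$, taking $x=n^2b$ gives

$$
\Pr[H\,h_*p(z)>2n^2b]\le e^{-n^2}.\tag{5}
$$

For uniform $p$ and $b=1$, this says that a given fibre has more than $2n^2L/H$ elements with probability at most $e^{-n^2}$.

Fix $\epsilon\in(0,1)$ and let $n$ be large. Put

$$
\ell=n\log N,\qquad a=\lceil nC/8\rceil,\qquad t=2^{-a}.
$$

The set $\mathcal P^{\otimes n}$ has $2^\ell$ labels. It is the convex hull of the products of vertices of $\mathcal P$, which we call generators. There are at most exponentially many generators in $n$, and each satisfies $\max_y p(y)\le2^{8a-\ell}$ and $\sum_y p(y)^2\le2^{nD-\ell}$.

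**First map.** Take $H=2^{\ell-4a}$. For a generator we may use $b=2^{4a}$, and

$$
t^2/v\ge2^{2a-nD}\ge2^{n(C/4-D)},
$$

which grows exponentially. By (4), (5) and a union bound, there is a map $h$ with fibres of size at most $2n^22^{4a}$ such that

$$
1-t\le H\,h_*p(z)\le2n^22^{4a}
$$

for all generators $p$ and all $z$. Consequently

$$
h_*\mathcal P^{\otimes n}=(1-t)u_H+t\mathcal R,
$$

where $\mathcal R$ is the convex hull of the probability distributions $r=(h_*p-(1-t)u_H)/t$. These satisfy $\max_z r(z)\le2n^22^{9a-\ell}$. The right-hand side is a placement of $t\mathcal R$, so A6 and Lemma 3 give

$$
nU(\mathcal P)\le c\log(2n^22^{4a})+U(t\mathcal R).\tag{6}
$$

**Second map.** Let $k=\ell-9a-\lceil\log(2n^4)\rceil$. This is positive for large $n$ because $C\le\frac12\log N$. Map the $H$ labels of $\mathcal R$ at random into $\{0,1\}^k$. For the distributions $r$ we may now use $b=n^{-2}$, so both probabilities in (4), with $x=\epsilon$, are at most $e^{-\epsilon^2n^2/3}$. A union bound gives a map $g$ such that

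$$
|2^kg_*r(z)-1|\le\epsilon\qquad\text{for all }r\in\mathcal R\text{ and all }z,
$$

and whose fibres have size at most $M:=2n^2H/2^k$. Note that $\log M=5a+O(\log n)$.

Under every member of $g_*\mathcal R$, the conditional probability of each bit given the earlier ones lies in $[\frac{1-\epsilon}2,\frac{1+\epsilon}2]$. Such laws are the sources of Santha and Vazirani [1986]. Thus $g_*\mathcal R$ is contained in the $k$-fold irrelevant product of a placement of $\epsilon\Delta_2$. Lemma 3, A3 and A5′ give

$$
U(t\mathcal R)\le U(t\Delta_M)+\ell\,U(\epsilon\Delta_2).\tag{7}
$$

**The limit.** For $0<s\le1$,

$$
\frac{K_s(\xi_t\log M)}a=\frac{\log(1-t+tM^s)}{sa}\longrightarrow\max\{5-1/s,\,0\}\qquad(n\to\infty).
$$

For $s\le0$, the left-hand side lies between $0$ and $t\log M/a$, so it tends to zero. It is bounded uniformly in $s$ and $n$. We combine (3), (6) and (7), divide by $n$ and use dominated convergence. Since $a/n\to C/8$ and $\mu$ has mass $c$, we get

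$$
U(\mathcal P)\le C\int\psi\,d\mu+U(\epsilon\Delta_2)\log N .
$$

By A2 and A4′, the last term vanishes as $\epsilon\to0$. ∎

**Lemma 7.** *For all $M$ and all $t\in(0,1]$,* $\;U(t\Delta_M)=c\log(1+t(M-1))$.

*Proof.* Let $N$ be a large power of two. Let $\mathcal T_N$ be the convex hull of the uniform distributions on the sets $[N]\setminus\{i\}$, $i\in[N]$. We estimate $U(\frac18\mathcal T_N)$ from two placements.

*The central placement* $\frac18\mathcal T_N+\frac78u_N$ has

$$
C_N=\log\Big(1+\frac1{8(N-1)}\Big),\qquad D_N=\log\Big(1+\frac1{64(N-1)}\Big).
$$

Since $D_N/C_N\to\frac18$ and $C_N\to0$, Lemma 6 applies for large $N$. It gives

$$
U(\tfrac18\mathcal T_N)\le C_N\int\psi\,d\mu.\tag{8}
$$

*The boundary placement* spreads the mass $\frac78$ uniformly over $7(N-1)$ new labels. Each of its vertices $p_1,\dots,p_N$ is uniform on $8(N-1)$ labels. An old label lies in the support of $N-1$ vertices, and a new label lies in the support of all $N$. Apply Lemma 4 with $M(i,y)=N$ for old labels, $M(i,y)=N-1$ for new labels, and $G=N(N-1)$. The resulting block set is balanced. Its log-size is $\log(N-1)+\lambda_N\xi_{1/8}$, where $\lambda_N=\log\frac N{N-1}$. After cancelling $c\log(N-1)$, Lemmas 4 and 5 give

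$$
\int K_s(\lambda_N\xi_{1/8})\,d\mu(s)\le U(\tfrac18\mathcal T_N).\tag{9}
$$

We have $\lambda_N\to0$ and $\lambda_N/C_N\to8$. Hence, for every finite $s$,

$$
\frac{K_s(\lambda_N\xi_{1/8})}{C_N}=\frac{\lambda_N}{C_N}\,K_{s\lambda_N}(\xi_{1/8})\longrightarrow1.
$$

These functions are nonnegative, so (8), (9) and Fatou's lemma give $\int1\,d\mu\le\int\psi\,d\mu$. Since $\psi<1$ on $(-\infty,1)$ and $\psi(1)=1$, the measure $\mu$ is concentrated at $s=1$.

For rational $t$, the claim is now (3). For other $t$, it follows by monotonicity. ∎

**Lemma 8.** *For every credal set $\mathcal P$ and every $t\in(0,1]$,* $\;U(\mathcal P)\le U(t\mathcal P)+c\log(1/t)$.

*Proof.* Let $\mathcal P$ have $d$ labels. On the labels of $\mathcal P\otimes(t\Delta_d+(1-t)\delta_*)$, define $f(y,j)=y$ for $j\in[d]$ and $f(y,*)=*$. Each fibre has $d$ elements, and the image of the credal set is $t\mathcal P+(1-t)\delta_*$. By A6 and Lemmas 3 and 7,

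$$
U(\mathcal P)+c\log(1+t(d-1))\le c\log d+U(t\mathcal P).
$$

The claim follows because $1+t(d-1)\ge td$. ∎

### A.4 Proof of Theorem 1

**The measures $cW$ satisfy the axioms.** Each $\overline P(y)$ is continuous and monotone in $\mathcal P$. The sum of these numbers lies in $[1,d]$ and equals one for a singleton. This gives A1–A3 and A4′. In both $\mathcal P\otimes\mathcal Q$ and $\mathcal P\triangleright\mathcal Q$, the upper probability of $(y,z)$ is $\overline P(y)\overline Q(z)$. This gives A5′ and A6. Relabeling does not change the sum. A translation by $v$ inside the simplex changes it by $\sum_yv(y)=0$. This gives A7′.

Conversely, let $U$ satisfy the axioms, with $c>0$. Fix a credal set $\mathcal P$ on $d\ge2$ labels, and put $Z=\sum_y\overline P(y)$.

**Lower bound.** For each label $y$, choose $p_y\in\mathcal P$ with $p_y(y)=\overline P(y)$. For a word $i\in\mathcal Y^n$, let $p_i=p_{i_1}\otimes\dots\otimes p_{i_n}\in\mathcal P^{\otimes n}$. Then $\sum_ip_i(i)=Z^n$.

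The number $p_i(i)$ depends only on how often each letter occurs in $i$, so it takes at most $(n+1)^d$ values. Hence there is a set of $N$ words on which it has a common value $t$ with

$$
Nt\ge Z^n/(n+1)^d .
$$

Apply Lemma 4 to $\mathcal P^{\otimes n}$ and these $N$ distributions. Take $M(i,y)=N+1$ if $y=i$ and $M(i,y)=1$ otherwise, so that $G=2N$ is allowed. The block set has $N$ blocks of size $N+1$ and mass $t/N$, and all its other blocks have size one. By (2) and Lemma 7,

$$
c\log(1+Nt)\le nU(\mathcal P)+c.
$$

Dividing by $n$ and letting $n\to\infty$ gives $U(\mathcal P)\ge c\log Z$.

**Upper bound.** We shrink $\mathcal P^{\otimes n}$ until a translate of it fits inside a product of short intervals. Fix an integer $r\ge3$, and put

$$
k=\lceil n\log d/\log r\rceil,\qquad m=rk.
$$

Let $q$ be the law of $m$ independent bits, each equal to one with probability $1/r$. List the binary strings as $x_1,x_2,\dots$ in order of nondecreasing number of ones. We claim that

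$$
q(x_i)\ge\frac{4^{-k}}{r\,i}\qquad\text{for }1\le i\le d^n.\tag{10}
$$

For $i=1$, this holds because $(1-1/r)^{rk}\ge4^{-k}$. Let $1<i\le d^n$, and let $w\ge1$ be the number of ones in $x_i$. Since $\binom mk\ge r^k\ge d^n$, we have $w\le k$. Also $i\ge\binom m{w-1}$. Therefore

$$
i\,q(x_i)\ \ge\ \frac1r\binom m{w-1}r^{-(w-1)}\Big(1-\frac1r\Big)^{m-w+1}\ \ge\ \frac1r\Big(1-\frac1r\Big)^m .
$$

The last step uses that the binomial probabilities are nondecreasing up to the mean $k$. This proves (10).

The upper probabilities of the labels of $\mathcal P^{\otimes n}$ add up to $Z^n$. Hence the $i$-th largest of them is at most $Z^n/i$. Identify the corresponding label with $x_i$, fix $p_0\in\mathcal P^{\otimes n}$, and put

$$
t=\frac{4^{-k}}{2rZ^n}.
$$

By (10), $t\,|p(x)-p_0(x)|\le q(x)/2$ for every $p\in\mathcal P^{\otimes n}$ and every string $x$. Thus $q+t(\mathcal P^{\otimes n}-p_0)$ is a placement of $t\mathcal P^{\otimes n}$, and all its members lie between $q/2$ and $3q/2$.

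Under any such member, the conditional probability that a bit equals one, given the earlier bits, is at most $3/r$. The binary credal set defined by this bound is a placement of $\frac3r\Delta_2$. By A3, A5′ and Lemma 7,

$$
U(t\mathcal P^{\otimes n})\le mc\log(1+3/r)\le5ck .
$$

Lemma 8 now gives

$$
nU(\mathcal P)\le5ck+c\log(1/t)=cn\log Z+7ck+c\log(2r).
$$

Dividing by $n$ and letting $n\to\infty$, we obtain $U(\mathcal P)\le c\log Z+7c\log d/\log r$. Letting $r\to\infty$ completes the proof. ∎

### A.5 Remaining proofs

*Proof of Corollary 1.* By Theorem 1, $U=cW$. In each case we show that $c=0$.

1. The set of all laws on $\{0,1\}^2$ with uniform marginals has $W=1$. Both of its marginals are singletons.
2. The triangles $u_3\pm\frac12(\Delta_3-u_3)$ lie in $\Delta_3$ and differ by a half-turn. Their values of $W$ are $\log2$ and $\log\frac32$.
3. Let $t=1/\log d$, and consider $t\Delta_d+(1-t)\delta_1$. Its upper entropy is at most $1+t\log d=2$, while $W=\log(1+t(d-1))\to\infty$ as $d\to\infty$.

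The final assertion follows because the original list implies A5′ and A7′. ∎

*Proof of Proposition 1.* For each omitted requirement, we give a measure that satisfies the others and is not a nonnegative multiple of $W$.

- *Without A3,* take $-W$.
- *Without A4′,* take $\log|\mathcal Y|$.
- *Without A6,* take the total variation diameter. It satisfies A5′ by the triangle inequality, and it equals one on both $\Delta_2$ and $\Delta_4$.
- *Without translation invariance,* take $S^*-S_*$. By the chain rule, $S^*$ and $S_*$ are additive for both products. Their difference equals one on both $\Delta_2$ and $\operatorname{conv}\{\delta_1,u_2\}$.
- *Without A2,* take $F(\mathcal P)=-\log\max_q\min_{p\in\mathcal P}q(\operatorname{supp}p)$, where $q$ ranges over all distributions.

We check the last example. A3, A4′ and invariance under relabeling are clear. Taking a product of optimal distributions $q$ proves A5′, and hence one inequality in A6. By the minimax theorem, $2^{-F(\mathcal P)}=\min_\pi\max_y\pi\{A:y\in A\}$, where $\pi$ ranges over distributions on the supports of members of $\mathcal P$. Taking a product of optimal distributions $\pi$ proves the other inequality. If $\mathcal P$ has a nontrivial translate in the simplex, then some label belongs to the support of every member, so $F(\mathcal P)=0$. Hence $F$ is translation invariant and vanishes on every placement of $\frac12\Delta_2$, whereas $F(\Delta_2)=1$. ∎

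*Proof of Proposition 2.* We work in the hyperplane $\sum_yx(y)=0$. There,

$$
T:=u_d-\Delta_d=\{x:\ x(y)\le1/d\text{ for all }y\}.
$$

For a compact convex set $A$ with support function $h_A$, the facet formula for mixed volumes [Schneider, 2014, Section 5.1] states that

$$
V(A,T,\dots,T)=\frac1{d-1}\sum_Fh_A(n_F)\operatorname{Vol}_{d-2}(F),
$$

where $F$ ranges over the facets of $T$ and $n_F$ is the outer unit normal. The facets are congruent, and their normals are the vectors $\delta_y-u_d$ up to a common positive factor. Hence

$$
V(A,T,\dots,T)=\kappa\sum_y\max_{x\in A}x(y)
$$

for a constant $\kappa$. Taking $A=T$ gives $\kappa=\operatorname{Vol}(\Delta_d)$. Taking $A=\mathcal P-u_d$ turns the sum into $w(\mathcal P):=\sum_y\overline P(y)-1$. Mixed volumes are translation invariant, so the formula follows.

The functional $w$ is monotone, and it is multiplied by $1-\epsilon$ when $\mathcal P$ is replaced by a placement of $(1-\epsilon)\mathcal P$. By concavity of the logarithm,

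$$
W(\mathcal Q)\ge\log\big(1+(1-\epsilon)w(\mathcal P)\big)\ge(1-\epsilon)W(\mathcal P).
$$

The upper bound is A3. ∎

## Appendix B: Additive Statistics and Concentration

Lemma 5 uses the following result of Mu et al. [2024]. It is Theorem 2 in the arXiv version of July 2021, with the parameter rescaled to base 2.

**Theorem 2 (Mu–Pomatto–Strack–Tamuz).** *Let $\Phi$ be a real function of the law of a bounded random variable with values in $\{0,1,2,\dots\}$. Suppose that $\Phi$ is monotone for $\le_{\rm st}$, additive for independent sums, and satisfies $\Phi(k)=k$ for constants $k$. Then there is a Borel probability measure $\nu$ on $[-\infty,\infty]$ such that $\Phi(X)=\int K_s(X)\,d\nu(s)$ for all such $X$.*

Lemma 6 uses the lower-tail bound of Maurer [2003] and Bernstein's inequality [Boucheron et al., 2013, Chapter 2].

**Theorem 3.** *Let $\Sigma=\sum_iX_i$ be a finite sum of independent random variables with values in $[0,b]$, and let $v=\sum_i\mathbb E X_i^2>0$. For every $x>0$,*

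$$
\Pr(\Sigma\le\mathbb E\Sigma-x)\le\exp\Big(-\frac{x^2}{2v}\Big),\qquad
\Pr(\Sigma\ge\mathbb E\Sigma+x)\le\exp\Big(-\frac{x^2}{2(v+bx/3)}\Big).
$$
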